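\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\mc}{\mathscr C}
\newcommand{\mr}{\mathscr R}
\newcommand{\OO}{\mathcal O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the lattices of continuous selections of generic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The continuous selections of $r$ polynomials in $n$ real variables form a finite distributive lattice. We determine which lattices occur when the coefficients are generic. For $n\ge3$, they are the lattices attached to those finite graphs over the permutohedron which become simply connected when the lifts of its squares and hexagons are filled in. In particular, the answer does not depend on $n$. We deduce that no algorithm recognizes the generic lattices if $n\ge3$ and $r\ge3$, and we give an algorithm in all other cases. Already for three polynomials in three variables, the degree needed to realize a lattice generically has no computable bound in terms of its size and of the degree needed to realize it at all.
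\end{abstract}

\maketitle

\section{Introduction}

This paper studies the order structure of the set of continuous selections of finitely many real polynomials. Given $F=(f_1,\dots,f_r)$ with $f_i\in\RR[x_1,\dots,x_n]$, a \emph{continuous selection} of $F$ is a continuous function $f$ such that $f(x)\in\{f_1(x),\dots,f_r(x)\}$ for all $x\in\RR^n$. The maximum and the minimum of two such functions are of the same kind, so the set $\mc(F)$ of continuous selections is a distributive lattice. It contains all max-min combinations of the $f_i$, and it can be larger. For instance, $\max\{x,0\}^2$ is a continuous selection of $(0,x^2)$.

Continuous selections entered nonsmooth critical point theory with the work of Jongen and Pallaschke \cite{JP}; see also \cite{APS}. Bartels, Kuntz and Scholtes \cite{BKS} proved that every continuous selection of affine functions is a max-min combination of them. If the gradients are affinely independent, $\mc(F)$ is therefore the free distributive lattice on $r$ generators. Ovchinnikov \cite{Ov} derived such representations from graphs whose vertices are permutations. The nonlinear case is different: Lai, Lim and Ren \cite{LLR} recently found a continuous selection of quadratics that is not a max-min combination of any polynomials. Our starting point is the paper of Guo, Jiao and Kim \cite{GJK}. They proved that $\mc(F)$ is finite for every polynomial tuple $F$, and they established properties that all its members share when the coefficients of $F$ are generic.

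We ask what genericity says about the lattice itself. Fix $n$ and $r$, and call a lattice \emph{generic} if, for some $d$, it is isomorphic to $\mc(F)$ for all $F$ in a nonempty open set of tuples of degree at most $d$. These are the lattices that cannot be avoided by passing to an open and dense set of coefficients. \emph{Which finite distributive lattices are generic?} We obtain the following answers.
\begin{enumerate}[\upshape (i)]
\item For $n\ge3$, a lattice is generic if and only if it comes from a finite graph over the permutohedron that is simply connected in a natural sense (Theorem~\ref{th:main}). Thus three variables produce every lattice that is generic in any number of variables.
\item Genericity of a lattice is algorithmically decidable if $n\le2$ or $r=2$, and undecidable otherwise. It remains undecidable when the lattice is given as $\mc(F)$ for polynomials with integer coefficients (Theorem~\ref{th:decide}).
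\item For $n,r\ge3$, the least degree in which a generic lattice $L$ occurs on an open set is not bounded by any computable function of the size of $L$ and of the least degree in which $L$ occurs (Theorem~\ref{th:degree}).
\end{enumerate}

We know of no earlier work on this realization problem, but several of our tools are borrowed. The proof of (i) carries out Stallings' folding of graphs \cite{St} by attaching handles to hypersurfaces. Its topological prototype is Walsh's theorem \cite{Wa} that a map from a compact manifold of dimension at least three to a polyhedron can be deformed to a surjection with connected fibers when it is onto on fundamental groups. We do not use that theorem, since we need maps that are stable under perturbation. Noncomputable degrees were introduced into real algebraic geometry by Nabutovsky \cite{Na}, for isotopies of algebraic spheres of high dimension. Our results (ii) and (iii) also rest on an unsolvable problem of group theory, but they hold already in $\RR^3$.

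Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:lattice} describes $\mc(F)$ by a poset. The generic lattices are characterized in Section~\ref{sec:generic}. Section~\ref{sec:decide} treats decidability and degree bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge1$, $r\ge2$ and $[r]:=\{1,\dots,r\}$. Smooth means $C^\infty$. As in \cite{GJK}, $n(d)$ is the number of monomials of degree at most $d$ in $n$ variables. For $u\in\RR^{r\times n(d)}$, we write $F_u$ for the tuple of polynomials with coefficient vector $u$. We use standard facts on transversality and $C^1$ approximation \cite{Hi}. One of them is that a connected open subset of $\RR^n$ stays connected after the removal of a closed set which is a finite union of submanifolds of codimension at least two.

\subsection{Lattices, graphs and groups}

For a finite poset $P$, let $\OO(P)$ be the lattice of its down-sets.

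\begin{theorem}[Birkhoff \cite{Bi}]
Every finite distributive lattice is isomorphic to $\OO(P)$ for a poset $P$ that is unique up to isomorphism, namely its poset of join-irreducible elements.
\end{theorem}

Abstract graphs are finite and have no loops or multiple edges. A homomorphism of graphs sends adjacent vertices to adjacent vertices. A family of closed walks in a connected graph $Y$ \emph{normally generates} $\pi_1(Y)$ if attaching discs along these walks gives a simply connected space.

\begin{lemma}[Stallings \cite{St}]\label{lem:stallings}
Let $\phi\colon Y'\to Y$ be a homomorphism of connected graphs that is onto on fundamental groups and injective on the neighbors of each vertex. Then $\phi$ is injective.
\end{lemma}

\begin{proof}
Suppose $\phi(a)=\phi(b)$, and let $\alpha$ be a walk without backtracking from $a$ to $b$. There is a closed walk $\beta$ at $a$, without backtracking, such that $\phi\beta$ is homotopic to $\phi\alpha$ with fixed ends. Neither image backtracks, so $\phi\alpha=\phi\beta$. Injectivity on neighbors gives $\alpha=\beta$, and hence $a=b$.
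\end{proof}

Triviality of finitely presented groups is undecidable \cite{Ad,Ra}. Triangulating the complex of a presentation gives the following form of this result.

\begin{theorem}[Adian--Rabin]\label{th:AR}
No algorithm decides whether a finite connected simplicial complex of dimension two is simply connected.
\end{theorem}

\subsection{Semi-algebraic geometry}

We need two effective results; see \cite{BPR}. The first is Tarski's theorem: a first-order formula over the ordered field $\RR$ defines a semi-algebraic set, and the truth of a sentence with rational coefficients is decidable. The second is cylindrical decomposition. Given $s$ polynomials of degree at most $d$, one can partition $\RR^n$ into at most $b$ connected cells on which their signs are constant. The cells are defined by sign conditions on at most $b$ polynomials of degree at most $b$, where $b$ is a computable function of $n,d,s$.

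\subsection{The braid arrangement}

The hyperplanes $v_i=v_j$ divide $\RR^r$ into relatively open convex cones, called \emph{faces}. The faces of codimension $0$, $1$ and $2$ are the \emph{chambers}, \emph{walls} and \emph{ridges}. Let $\Pi$ be the graph in which two chambers are adjacent if they lie on the two sides of a wall. It is the edge graph of the permutohedron.

A wall has \emph{level} $k$ if the $k$th and $(k+1)$st smallest coordinates agree on it. Near a ridge, the arrangement cuts the normal plane into four or six equal sectors. The corresponding chambers form a cycle of $\Pi$, which bounds a two-dimensional face of the permutohedron. Its walls alternate between two levels $k<l$, and its length is six exactly when $l=k+1$.

For a nonempty proper subset $S$ of $[r]$, put
\[
K_S:=\{v\in\RR^r:\ v_i<v_j\text{ for all }i\in S,\ j\notin S\}.
\]
For each $k\in[r-1]$, a chamber lies in exactly one $K_S$ with $\#S=k$. This set $S$ changes across a wall if and only if the wall has level $k$. A wall lies in $K_S$ if and only if both of its chambers do.

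A smooth map to $\RR^r$ is \emph{transversal} if it is transversal to every face, or equivalently to every intersection of the hyperplanes. On a compact manifold this condition is $C^1$-open. We shall use an elementary case of Thom's isotopy lemma.

\begin{lemma}\label{lem:isotopy}
Let $M$ be a compact manifold with boundary and let $G\colon M\times[0,1]\to\RR^r$ be smooth. Assume that the preimages of the faces are submanifolds. Assume also that, near each point, the face containing $G(x,t)$ depends only on the value of a smooth map $\zeta(x,t)\in\RR^k$, $k\ge0$, which is a submersion in $x$, both on $M$ and on $\partial M$. Then there is a diffeomorphism $\psi$ of $M$ such that $G(x,0)$ and $G(\psi(x),1)$ lie in the same face for all $x$. If $G(\partial M\times[0,1])$ lies in a chamber, $\psi$ can be taken to be the identity near $\partial M$.
\end{lemma}

\begin{proof}
Locally, choose a vector field $\partial_t+X$ that annihilates $\zeta$, with $X$ tangent to $M$ and to $\partial M$. In the last case take $X=0$ near $\partial M$. These fields are tangent to the preimages of the faces, and so is the field obtained from them by a partition of unity. Along each of its trajectories the face containing $G$ is locally constant, hence constant. Let $\psi$ be its flow from $t=0$ to $t=1$.
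\end{proof}

In particular, suppose that $G_0$ and $G_0|_{\partial M}$ are transversal and that $G_1$ is sufficiently $C^1$-close to $G_0$. Then the lemma applies to $G=(1-t)G_0+tG_1$, with $\zeta$ the component of $G$ normal to the face in question.

\section{The lattice of continuous selections}\label{sec:lattice}

In this section we identify the poset of $\mc(F)$ and define generic lattices. Our constructions will pass through smooth maps, so we work in slightly greater generality.

\begin{definition}
A continuous map $F\colon\RR^n\to\RR^r$ is \emph{tame} if the preimage of the union of the chambers is dense and has finitely many connected components. These components are the \emph{regions} of $F$. A \emph{gap} of \emph{rank} $k$ is a pair $(S,U)$, where $\#S=k$ and $U$ is a connected component of $F^{-1}(K_S)$. Let $P(F)$ be the set of gaps, with the order generated by
\[
(S,U)<(T,V)\quad\text{if } S\subsetneq T\text{ and }U\cap V\ne\emptyset .
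\]
\end{definition}

A tuple of distinct polynomials is tame. Each region lies in exactly one gap of each rank, and so determines a chain $c_1<\dots<c_{r-1}$. Every gap, and every nonempty intersection of two gaps, contains a region. Hence $P(F)$ is finite, its order is generated by these chains, and all its maximal chains have $r-1$ elements.

\begin{theorem}\label{th:structure}
If $F$ is tame, then $\mc(F)\cong\OO(P(F))$.
\end{theorem}

\begin{proof}
Let $f_{(1)}\le\dots\le f_{(r)}$ be the values of $f_1,\dots,f_r$ in increasing order. For a gap $c=(S,U)$ of rank $k$, let $g_c$ equal $f_{(k+1)}-f_{(k)}$ on $U$ and $0$ elsewhere. The set $U$ is a component of $\{f_{(k+1)}>f_{(k)}\}$, so $g_c$ is continuous. For a down-set $I$, put
\[
f_I:=f_{(1)}+\sum_{c\in I}g_c .
\]
The set $I$ meets the chain of a region in an initial segment $c_1,\dots,c_k$, and then $f_I=f_{(k+1)}$ on that region. By density, $f_I\in\mc(F)$.

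Conversely, let $f\in\mc(F)$ and let $(S,U)$ be a gap of rank $k$. Since $U$ is connected, either $f\le f_{(k)}$ on all of $U$ or $f\ge f_{(k+1)}$ on all of $U$. Let $I(f)$ be the set of gaps of the second kind. On a region, $f$ equals a single $f_{(k+1)}$, and $I(f)$ meets the chain of the region in $c_1,\dots,c_k$. Therefore $I(f)$ is a down-set, and the maps $f\mapsto I(f)$ and $I\mapsto f_I$ are inverse to each other. Both preserve order.
\end{proof}

Equal length of the maximal chains is not the only restriction, even for arbitrary coefficients.

\begin{example}\label{ex:K7}
Let $P$ consist of the vertices and edges of the complete graph on seven vertices, ordered by inclusion. Suppose that $P\cong P(F)$ for distinct polynomials, so that $r=3$. Let $q_i$ be the squarefree part of $\prod_{j\ne i}(f_j-f_i)$. Among the seven gaps of rank one, there are two, $(\{i\},U)$ and $(\{i\},U')$, with the same $i$ and the same sign of $q_i$. Let $(T,V)$ be the gap above both. Each region in $V$ lies in $U$ or $U'$, so $q_i$ does not change sign on $V$. Its zeros in $V$ are thus singular, and they form a set of dimension at most $n-2$. Hence $V\setminus\{q_i=0\}$ is connected. This forces $U=U'$, a contradiction.
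\end{example}

For a finite lattice $L$, put
\[
\mr_d(L):=\{u\in\RR^{r\times n(d)}:\ \mc(F_u)\cong L\}.
\]

\begin{proposition}\label{prop:tarski}
The sets $\mr_d(L)$ are semi-algebraic, and for fixed $n,r,d$ they form a finite partition of $\RR^{r\times n(d)}$. Given $n,r,d,L$, one can decide whether $\mr_d(L)$ is nonempty, whether it has an interior point, and whether it contains a given rational vector.
\end{proposition}

\begin{proof}
Take a cylindrical decomposition for the differences $f_i-f_j$. On each cell, a continuous selection coincides with one of the $f_i$. So $\#\mc(F_u)$ is bounded in terms of $n,r,d$. Moreover, the graph of each continuous selection is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$, with $b$ computable from $n,r,d$. There are finitely many shapes of such combinations, so one can quantify over continuous selections by quantifying over coefficients. The statement that $F_u$ has exactly $\#L$ continuous selections, ordered as in $L$, is then an explicit first-order formula in $u$. Tarski's theorem gives the result.
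\end{proof}

\begin{definition}
For fixed $n$ and $r$, a lattice $L$ is \emph{generic in degree $d$} if $\mr_d(L)$ has an interior point. It is \emph{generic} if this holds for some $d$.
\end{definition}

By Proposition~\ref{prop:tarski}, the union of the interiors of the sets $\mr_d(L)$ is open, dense and semi-algebraic. So having a generic lattice is a generic property in the sense of \cite{GJK}.

\section{Genericity for lattices of continuous selections}\label{sec:generic}

We first introduce the combinatorial objects that describe generic lattices.

\begin{definition}
A \emph{model} is a connected graph $Y$ with a homomorphism $y\mapsto C_y$ to $\Pi$. Let $Y_S$ be the subgraph induced on the vertices with $C_y\subset K_S$. Let $P(Y)$ be the set of pairs $(S,A)$, where $A$ is a component of $Y_S$. Its order is generated by $(S,A)<(T,A')$ whenever $S\subsetneq T$ and $A,A'$ share a vertex.

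A \emph{spiral of index $m\ge1$} is a closed walk in $Y$ whose chambers run $m$ times, in one direction, around the cycle of a ridge. A \emph{polygon} is a spiral of index one. The model is \emph{simply connected} if its polygons normally generate $\pi_1(Y)$.
\end{definition}

For a smooth tame map $F$, let $B(F)$ be the preimage of the union of the faces of codimension at least two. We call $F$ \emph{regular} if it is transversal to the walls and $B(F)$ is a finite union of submanifolds of codimension at least two. Transversal tame maps are regular. The \emph{dual graph} $Y(F)$ of a regular map has the regions as vertices. Two regions are adjacent if they lie on the two sides of a point that is mapped to a wall. Each region is labeled by the chamber containing its image.

\begin{lemma}\label{lem:dual}
If $F$ is regular, then $Y(F)$ is a model and $P(F)\cong P(Y(F))$.
\end{lemma}

\begin{proof}
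The set $\RR^n\setminus B(F)$ is connected, so $Y(F)$ is connected. Likewise, the components of $F^{-1}(K_S)$ correspond to those of $F^{-1}(K_S)\setminus B(F)$. The latter set consists of the regions in $Y(F)_S$ and of the points between two such regions that are mapped to walls. Its components therefore correspond to those of $Y(F)_S$. Finally, two gaps meet if and only if they contain a common region.
\end{proof}

\begin{proposition}\label{prop:necessary}
If $F$ is tame and transversal, then $Y(F)$ is simply connected.
\end{proposition}

\begin{proof}
The preimage of the walls is a closed two-sided hypersurface in $\Omega:=\RR^n\setminus B(F)$. Map a tubular neighborhood of each of its components onto the corresponding edge of $Y(F)$, and map the rest of each region to the corresponding vertex. This gives a continuous map $\Omega\to Y(F)$. Regions are path connected, so every closed walk is traced by a loop in $\Omega$.

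Such a loop bounds a smooth disc in $\RR^n$, which we take transversal to the preimages of all faces. The disc meets $B(F)$ in finitely many points, all mapped to ridges. In $\pi_1(\Omega)$, the loop is thus a product of conjugates of small circles around these points. Near such a point, the component of $F$ normal to the ridge is a local diffeomorphism from the disc to the normal plane. So the small circle traces a polygon.
\end{proof}

For the converse, we use the polynomial
\[
z(\xi):=\|\xi\|^2-1+\sqrt{-3}\,\xi_1,\qquad z\colon\RR^n\to\CC .
\]
The factor $\sqrt{-3}$ will serve to keep coefficients rational in Section~\ref{sec:decide}. The origin is a regular value of $z$, and $z$ is transversal to every real line through the origin. The map $z$ is proper, and $\arg z(\xi)\to0$ as $\|\xi\|\to\infty$. Its image is the convex set $\{s+\sqrt{-3}\,t:\ s\ge t^2-1\}$, which has $0$ in its interior. Its nonempty fibers are points or spheres of dimension $n-2$. Hence, for $n\ge3$, the preimage of every open convex sector with apex $0$ is nonempty and connected.

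The next proposition allows spirals of any index, since these are needed in Section~\ref{sec:decide}.

\begin{proposition}\label{prop:smooth}
Let $n\ge3$, let $Y$ be a model, and let $\Sigma$ be a family of spirals that normally generates $\pi_1(Y)$. Fix an orientation of the normal plane of each ridge. Then there is a regular map $F\colon\RR^n\to\RR^r$ with $Y(F)\cong Y$ as models, such that:
\begin{enumerate}[\upshape (i)]
\item on a neighborhood of $\{\|x\|\ge1\}$, $F$ equals a constant $v_\infty$ lying in a chamber;
\item $B(F)$ is a disjoint union of finitely many spheres $B_a=\{z_a=0\}$, where $z_a(x)=z((x-p_a)/\rho_a)$ with $p_a\in\QQ^n$ and $0<\rho_a\in\QQ$;
\item near $B_a$, we have $F=v_a+\Lambda_a(z_a^{m_a})$, where $v_a$ lies in a ridge, $\Lambda_a$ is an orientation-preserving linear similarity from $\CC$ onto its normal plane, and $m_a$ is the index of a member of $\Sigma$.
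\end{enumerate}
\end{proposition}

\begin{proof}
We describe three compactly supported modifications of a regular map $F$. None of them changes $F$ near the existing set $B(F)$. Let $R$ be a region, with chamber $C$. In the first two moves, $\xi=(x-p)/\rho$ for a rational point $p\in R$ and a small rational $\rho>0$.

\emph{Adding an edge.} Let $C'$ be adjacent to $C$. Take a point $v$ of the wall between them and a short normal vector $\nu$ pointing into $C$. Replace $F$ by $v+(\|\xi\|^2-1)\nu$ on $\|\xi\|\le2$. On $2\le\|\xi\|\le3$, both this map and $F$ take values in the convex set $C$, and we interpolate between them by a cutoff function. The dual graph gains one vertex, labeled $C'$ and adjacent only to $R$.

\emph{Adding a cycle.} Let $v$ be a point of a ridge in the closure of $C$, and let $m\ge1$. Choose an orientation-preserving linear similarity $\Lambda$ onto the normal plane such that $\Lambda(1)$ points into $C$. The sectors of the normal plane pull back under $w\mapsto\Lambda(w^m)$ to $4m$ or $6m$ convex sectors of $\CC$. Choose $T$ so that, for $\|\xi\|\ge T$, the point $z(\xi)$ lies in the one containing $1$. Shrink $\Lambda$ so that $v+\Lambda(z(\xi)^m)$ stays close to $v$ for $\|\xi\|\le2T$. Replace $F$ by this map on $\|\xi\|\le T$, and interpolate within $C$ on $T\le\|\xi\|\le2T$.

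Each sector has a connected preimage under $z$, so the dual graph gains a cycle attached at the vertex $R$. Its chambers run $m$ times around the ridge. The set $B(F)$ gains one sphere as in (ii) and (iii).

\emph{Folding.} Let $R'\ne R''$ be neighbors of $R$ with the same chamber $C'$. Let $W\subset\{v_i=v_j\}$ be the wall between $C$ and $C'$, with $v_i<v_j$ on $C$. Put $g:=f_j-f_i$ and $O:=F^{-1}(C\cup W\cup C')$. The set $O$ is open, and $0$ is a regular value of $g$ on $O$.

Choose a smooth embedded arc, with interior in $R$, from a point of $F^{-1}(W)$ between $R$ and $R'$ to such a point between $R$ and $R''$. Take it transversal to $\{g=0\}$ at its ends. Attach a thin $1$-handle along this arc to the manifold with boundary $O\cap\{g\le0\}$, and smooth the corners. The result is $\{\tilde g\le0\}$, where $\tilde g$ is a smooth function on $O$ that has $0$ as a regular value and equals $g$ outside a compact set $E\subset O$. Let $\theta\colon O\to(0,1]$ be smooth, very small on $E$, and equal to $1$ outside a compact subset of $O$. On $O$, replace $f_i$ and $f_j$ by
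\[
\tfrac12(f_i+f_j-\theta\tilde g)\quad\text{and}\quad\tfrac12(f_i+f_j+\theta\tilde g).
\]

The orthogonal projection of $F(O)$ to $\{v_i=v_j\}$ lies in $W$. So the new map still sends $O$ into $C\cup W\cup C'$, and outside $E$ every value stays in its old face. The handle merges $R'$ and $R''$. The rest of $R$ remains connected, because the arc has codimension $n-1\ge2$. Hence the new dual graph is obtained from the old one by identifying $R'$ with $R''$.

We now combine the moves. Fix a vertex $y_0$ of $Y$. The group $\pi_1(Y,y_0)$ is finitely generated, and each generator is a product of conjugates of members of $\Sigma$ and their inverses. So it is generated by finitely many walks $\alpha\beta\alpha^{-1}$ with $\beta\in\Sigma$.

Start from a constant map with value in $C_{y_0}$. For each generator $\alpha\beta\alpha^{-1}$, add edges successively to form a path that copies $\alpha$. At its end, add a cycle that copies $\beta$. Finally, add a path that copies a walk from $y_0$ through all edges of $Y$. We obtain a label-preserving homomorphism $\phi\colon Y(F)\to Y$ that is onto on vertices, edges and fundamental groups.

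As long as some region has two neighbors with the same image under $\phi$, fold them. The map $\phi$ factors through the new dual graph, so it keeps its three surjectivity properties. Each fold decreases the number of regions, so the process stops. At that point $\phi$ is injective by Lemma~\ref{lem:stallings}, and hence it is an isomorphism. A rational rescaling of $x$ gives (i).
\end{proof}

We can now characterize the generic lattices.

\begin{theorem}\label{th:main}
Let $n\ge3$ and $r\ge2$. For a finite distributive lattice $L$, the following are equivalent:
\begin{enumerate}[\upshape (i)]
\item $L$ is generic;
\item $L\cong\OO(P(Y))$ for a simply connected model $Y$;
\item $L$ is generic in every sufficiently large even degree.
\end{enumerate}
The implication from {\upshape (i)} to {\upshape (ii)} holds for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $u$ be an interior point of $\mr_d(L)$. By Sard's theorem, $F_u+v$ is transversal for almost all constants $v\in\RR^r$. So $L\cong\mc(F)$ for a transversal polynomial map $F$. Its components are distinct, and hence it is tame. Theorem~\ref{th:structure}, Lemma~\ref{lem:dual} and Proposition~\ref{prop:necessary} give (ii).

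Assume (ii), and apply Proposition~\ref{prop:smooth} to the family of polygons. All $m_a$ equal $1$, so the resulting map $F$ is transversal. Let $Q$ be a polynomial map that is $C^1$-close to $F$ on $\|x\|\le3$, and put
\[
Q_N(x):=Q(x)+(\|x\|^2/4)^N\,v_\infty .
\]
For large $N$, this map has degree $2N$ and is $C^1$-close to $F$ on the unit ball. On $1\le\|x\|\le3$, both summands lie in the chamber $C$ of $v_\infty$. On $\|x\|\ge3$, the second summand dominates. Thus there is $\eta>0$ such that each coordinate difference which is positive on $C$ is at least $\eta\|x\|^{2N}$ at $Q_N(x)$, for all $\|x\|\ge1$.

Consequently, every polynomial map $Q'$ of degree at most $2N$ with coefficients close to those of $Q_N$ sends $\{\|x\|\ge1\}$ into $C$. It is also $C^1$-close to $F$ on the unit ball. Lemma~\ref{lem:isotopy}, applied to that ball, gives $P(Q')\cong P(F)\cong P(Y)$. This proves (iii), and (iii) clearly implies (i).
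\end{proof}

\begin{corollary}
For fixed $r$, the class of generic lattices is the same for all $n\ge3$. It contains the free distributive lattice on $r$ generators. For $r=2$, it consists of the Boolean lattices with at least two elements.
\end{corollary}

\begin{proof}
Condition (ii) does not involve $n$. The model $Y=\Pi$ is simply connected, since the $2$-skeleton of a convex polytope is. The graphs $\Pi_S$ are the edge graphs of the facets, so $P(\Pi)$ is the poset of nonempty proper subsets of $[r]$. Its down-sets form the free distributive lattice. For $r=2$, the poset $P(Y)$ is an antichain with one element for each vertex of $Y$, and every path is a simply connected model.
\end{proof}

The poset $P(Y)$ does not record the sets $S$. The next necessary condition can be read from the poset alone.

\begin{corollary}\label{cor:hexagons}
Let $r\ge3$, and suppose that $\OO(P)$ is generic for some $n$. Let $\Gamma$ be the Hasse diagram of the elements of $P$ of ranks one and two. Then $\Gamma$ is connected, and its cycles of length six normally generate $\pi_1(\Gamma)$.
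\end{corollary}

\begin{proof}
Write $P=P(Y)$ with $Y$ simply connected. A vertex $y$ of $Y$ lies in one element $c_k(y)$ of each rank $k$. It determines the edge $e(y)=c_1(y)c_2(y)$ of $\Gamma$, and every edge arises in this way. Along an edge of $Y$ of level $k$, only $c_k$ changes. Map $y$ to the midpoint of $e(y)$. Map each edge of level $1$ or $2$ to the path through the unchanged vertex of $\Gamma$, and collapse the other edges. This defines a continuous map $Y\to\Gamma$ and shows that $\Gamma$ is connected.

The subgraph of $Y$ corresponding to a vertex $c$ of $\Gamma$ is connected, and it is mapped into the star of $c$, which is a tree. So every closed walk of $\Gamma$ lifts up to homotopy, and $\pi_1(Y)\to\pi_1(\Gamma)$ is onto. A polygon with levels $1$ and $2$ is mapped to a cycle of length six. On any other polygon, $c_1$ or $c_2$ is constant, so its image is null-homotopic.
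\end{proof}

\begin{example}
For $F=(0,x_1^2,x_1^2+x_2^2)$, the graph $\Gamma$ is a cycle of length four. The lattice $\mc(F)$ has seven elements, and it is not generic in any degree or any number of variables.
\end{example}

\section{Discussions on decidability and degree bounds}\label{sec:decide}

We now encode fundamental groups in lattices of continuous selections. Call a finite connected simplicial complex $\Delta$ of dimension two \emph{prepared} if:
\begin{itemize}
\item every edge lies in a triangle;
\item its vertices are colored by $0,2,4\in\mathbb Z/6$, with different colors at the ends of each edge;
\item every closed edge walk of length at most six is null-homotopic in $\Delta$.
\end{itemize}

Any finite connected complex of dimension two can be prepared effectively without changing its fundamental group. Attach a new triangle along each edge, perform two barycentric subdivisions, and color each vertex by twice the dimension of the simplex that it represents. To check the last condition, let $\Delta_1$ be the first subdivision. A closed walk of length at most six in the second subdivision is a cyclic sequence of comparable simplices of $\Delta_1$, with at most three local minima. Choosing a vertex in each minimum gives a homotopic closed walk of length at most three in $\Delta_1$. This walk is null-homotopic, because pairwise adjacent vertices of a barycentric subdivision span a simplex.

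Let $\Delta$ be prepared, and first let $r=3$. Number the six chambers cyclically as $C_a$, $a\in\mathbb Z/6$. Let $Y_\Delta$ be the $1$-skeleton of $\Delta$ with every edge subdivided once. Label a vertex of color $a$ by $C_a$, and the midpoint of an edge with colors $a$ and $a+2$ by $C_{a+1}$. Then $Y_\Delta$ is a model, and the boundary of each triangle is a polygon. For $r>3$, use the same graph, and extend each chamber by the conditions $\max\{v_1,v_2,v_3\}<v_4<\dots<v_r$. This puts a chain of $r-3$ elements on top of the poset. In all cases, set
\[
L_\Delta:=\OO(P(Y_\Delta)).
\]

\begin{proposition}\label{prop:encode}
Let $n,r\ge3$. Then $L_\Delta$ is generic if and only if $\Delta$ is simply connected.
\end{proposition}

\begin{proof}
If $\Delta$ is simply connected, so is the model $Y_\Delta$, and Theorem~\ref{th:main} applies.

For the converse, we compute the graph $\Gamma$ of Corollary~\ref{cor:hexagons}, which does not depend on $r$. For $r=3$, each $K_S$ contains exactly two chambers, say $C_a$ and $C_{a\pm1}$ with $a$ even. The components of $(Y_\Delta)_S$ are stars centered at the vertices $p$ of color $a$. Denote these stars by $p^\pm$, according to the sign. The graph $\Gamma$ has an edge $p^-p^+$ for each vertex $p$ of $\Delta$, and an edge $p^+q^-$ for each edge $pq$ with colors $a$ and $a+2$.

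Contracting the disjoint edges $p^-p^+$ turns $\Gamma$ into the $1$-skeleton of $\Delta$. This gives a surjection $\pi_1(\Gamma)\to\pi_1(\Delta)$, which kills every cycle of length six because $\Delta$ is prepared. If $L_\Delta$ is generic, these cycles normally generate $\pi_1(\Gamma)$, so $\pi_1(\Delta)$ is trivial.
\end{proof}

Without genericity, the obstruction disappears.

\begin{proposition}\label{prop:integer}
Let $n,r\ge3$. For every prepared complex $\Delta$, there is a tuple of $r$ polynomials in $n$ variables, with integer coefficients, whose lattice of continuous selections is isomorphic to $L_\Delta$.
\end{proposition}

\begin{proof}
Let $r=3$. Orient each edge of $\Delta$ from color $a$ to color $a+2$. Directed closed walks, including the boundaries of triangles, are spirals of $Y_\Delta$. Modulo a triangle, any backward step can be replaced by two forward steps. Hence the spirals normally generate $\pi_1(Y_\Delta)$, and Proposition~\ref{prop:smooth} gives a regular map $F$ with dual graph $Y_\Delta$.

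Put $\omega:=e^{2\pi i/3}$ and $\ell(v):=v_1+\omega v_2+\omega^2v_3$. The kernel of $\ell$ is the only ridge, and $\ell$ is a similarity from its normal plane onto $\CC$. We use it to orient that plane. The chambers are the preimages of six sectors of $\CC$. The function $h:=\ell\circ F$ vanishes exactly on the spheres $B_a$, and near $B_a$ it is a nonzero constant times $z_a^{m_a}$. Therefore
\[
h=\mu\,\Theta,\qquad \Theta:=\prod_a z_a^{m_a},
\]
where $\mu$ is smooth and nowhere zero. The polynomial $\Theta$ has coefficients in $\QQ(\omega)=\QQ(\sqrt{-3})$, which is dense in $\CC$.

Choose $w\in\QQ(\omega)$ in the sector containing $\ell(v_\infty)$. Choose a polynomial $\tilde\mu$ over $\QQ(\omega)$ that is $C^1$-close to $\mu$ on $\|x\|\le3$, and put
\[
\mu_N:=\tilde\mu+w\,(\|x\|^2/4)^N\,\overline\Theta .
\]
Then $\mu_N\Theta=\tilde\mu\Theta+w(\|x\|^2/4)^N|\Theta|^2$, and $|\Theta|$ is bounded away from zero on $\|x\|\ge1$. Let $N$ be large. As in the proof of Theorem~\ref{th:main}, $\mu_N\Theta$ sends $\{\|x\|\ge1\}$ into the sector of $w$, and $\mu_N$ is $C^1$-close to $\mu$ on the unit ball.

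On that ball, consider the family $h_t:=((1-t)\mu+t\mu_N)\Theta$. On a fixed small neighborhood of $B_a$, we can write locally $h_t=\zeta^{m_a}$, where $\zeta$ is $z_a$ times an $m_a$th root of a nowhere vanishing smooth function. For a close enough approximation, $\zeta$ is a submersion in $x$ there. Outside these neighborhoods, $h_t$ is nonzero and transversal to the six rays, by compactness. So Lemma~\ref{lem:isotopy} applies.

Write $\mu_N\Theta=g_1+\omega g_2$ with $g_1,g_2\in\QQ[x_1,\dots,x_n]$. We have shown that the tuple $(g_1,g_2,0)$ has the poset $P(F)\cong P(Y_\Delta)$. For $r>3$, append the polynomials $k+g_1^2+g_2^2$ for $4\le k\le r$. Multiplying the tuple by a common denominator completes the proof.
\end{proof}

In the plane, Euler's formula limits the configurations that can produce a given lattice.

\begin{proposition}\label{prop:plane}
If $n\le2$, there is an algorithm that decides whether a finite distributive lattice $\OO(P)$ is generic.
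\end{proposition}

\begin{proof}
Identify $\RR^n$, by central projection, with the interior of a closed hemisphere $H$ of the sphere $\mathbb S^n$. Call a smooth map $G\colon\mathbb S^n\to\RR^r$ \emph{admissible} if it is even or odd and both $G$ and $G|_{\partial H}$ are transversal. Let $P(G)$ be its poset of gaps on the interior of $H$.

The homogenization of $F_u$ has the same gaps as $F_u$, and it is admissible for almost all $u$ by parametric transversality. Conversely, an admissible map is a $C^1$ limit of homogeneous polynomial maps, so $\OO(P(G))$ is generic by Lemma~\ref{lem:isotopy} with $M=H$. We must therefore decide whether $P\cong P(G)$ for some admissible $G$.

For $n=1$, the dual graphs of admissible maps are the models which are paths with equal or opposite end chambers. Each edge starts one new gap. So only the finitely many such models with $\#P-r+1$ edges need to be tested.

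Let $n=2$. For $k\in[r-1]$, let $Z_k\subset H$ be the set where the $k$th and $(k+1)$st smallest coordinates of $G$ agree, and put $Z_0=Z_r=\emptyset$. Each $Z_k$ is an embedded graph, possibly with multiple edges and with circles that carry no vertex. Its interior vertices have degree three, and it meets $\partial H$ in vertices of degree one. Its complementary domains are the gaps of rank $k$, and we label each by its set $S$. These labeled graphs have the following properties.
\begin{enumerate}[\upshape (a)]
\item The labels on the two sides of an edge of $Z_k$ differ. Overlapping domains of $Z_k$ and $Z_{k+1}$ have nested labels.
\item The graphs $Z_k$ and $Z_{k+1}$ meet only at common interior vertices, around which their edges alternate. Each interior vertex of $Z_k$ lies on exactly one of $Z_{k-1}$ and $Z_{k+1}$.
\item The boundary vertices of all the graphs are distinct. A shift by half its length carries the cyclic sequence of chambers along $\partial H$ to itself or to its negative.
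\item For $|k-l|\ge2$, the graphs $Z_k$ and $Z_l$ meet in finitely many crossings of edges, and no third graph passes through such a crossing.
\end{enumerate}

Conversely, every such system comes from an admissible map, up to a homeomorphism of $H$. Indeed, the labels assign a chamber to each domain of $Z=\bigcup_kZ_k$. These chambers are adjacent across edges, and around each vertex or crossing they run once around a ridge. After a homeomorphism, $Z$ consists of smooth curves that cross transversally and reach $\partial H$ along meridians at equally spaced points. By (c), the picture extends symmetrically to $\mathbb S^2$. Near each point it is diffeomorphic to at most three concurrent lines, so it is induced there by a transversal map. Glue these local maps by a partition of unity, and symmetrize. Faces are convex cones, so the picture is unchanged. Along each curve, the differentials of the relevant coordinate difference of the local maps are positive multiples of one another. The resulting map is therefore admissible.

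It remains to search for such a system with poset $P$. By Euler's formula, each $Z_k$ has at most $3\,\#P$ edges and circles. Call the disc $H$, with the two labeled graphs $Z_k,Z_{k+1}$ and with all boundary vertices of $Z$ marked, the $k$th \emph{layer}. By (b), its size is bounded in terms of $\#P$ and $r$. A graph in a disc is determined up to homeomorphism by the cyclic orders at its vertices and by the boundary walks of its domains. So we can list all possible layers. We can also list all identifications, induced by homeomorphisms of the marked disc, of the graph that two consecutive layers share. These finite data determine the poset and the validity of (a)--(c).

Any such data can be superimposed in one disc. Once $Z_1,\dots,Z_k$ are drawn, a piecewise linear homeomorphism realizing the next identification draws $Z_{k+1}$. A small perturbation of $Z_{k+1}$, fixing its vertices on $Z_k\cup\partial H$, then gives (d). Hence a finite search decides the question.
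\end{proof}

The preceding propositions locate the boundary of decidability.

\begin{theorem}\label{th:decide}
Fix $n\ge1$ and $r\ge2$. There is an algorithm that decides whether a finite distributive lattice is generic if and only if $n\le2$ or $r=2$. For $n,r\ge3$, there is also no algorithm that decides, given a tuple $F$ of polynomials with integer coefficients, whether $\mc(F)$ is generic.
\end{theorem}

\begin{proof}
The case $n\le2$ is Proposition~\ref{prop:plane}. For $r=2$ and $n\ge3$, the generic lattices are the nontrivial Boolean lattices.

Let $n,r\ge3$. The lattice $L_\Delta$ is computable from $\Delta$. By Proposition~\ref{prop:encode}, an algorithm for genericity would decide simple connectivity, contrary to Theorem~\ref{th:AR}. For the last assertion, enumerate the integer tuples $F$ and test whether $\mc(F)\cong L_\Delta$ by Proposition~\ref{prop:tarski}. This search ends by Proposition~\ref{prop:integer}, so the same reduction applies.
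\end{proof}

For a generic lattice $L$, let $\delta(L)$ be the least degree in which it is generic. Let $\delta_0(L)$ be the least $d$ with $\mr_d(L)\ne\emptyset$. Clearly $\delta_0(L)\le\delta(L)$.

\begin{theorem}\label{th:degree}
Fix $n,r\ge3$. There is no computable function $\varphi\colon\mathbb N^2\to\mathbb N$ such that
\[
\delta(L)\le\varphi(\#L,\delta_0(L))\quad\text{for all generic lattices }L.
\]
\end{theorem}

\begin{proof}
Suppose that $\varphi$ exists, and let $\Delta$ be prepared. By Propositions~\ref{prop:integer} and~\ref{prop:tarski}, we can compute the least $d_0$ with $\mr_{d_0}(L_\Delta)\ne\emptyset$. We can then test whether $L_\Delta$ is generic in some degree $d\le\varphi(\#L_\Delta,d_0)$. By Proposition~\ref{prop:encode}, this decides whether $\Delta$ is simply connected, which is impossible.
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined the lattices formed by the continuous selections of generic polynomials in three or more variables: they are the lattices of simply connected models. This condition cannot be replaced by a decidable one once there are three polynomials in three variables, and the degree of a generic realization then has no computable bound. With two polynomials, or with at most two variables, genericity is decidable.

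We have not classified the lattices of arbitrary polynomial tuples. Proposition~\ref{prop:integer} shows that they include many nongeneric lattices, while Example~\ref{ex:K7} shows that real algebraic obstructions remain. Whether they can be recognized by an algorithm is left open.

\end{document}
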